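# ANALYSIS OF THE GAIN FROM DELAYING THE BOUNDARY FEED IN A REACTION-DIFFUSION SYSTEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the reaction $A+B\to C$ in an unstirred vessel, where a limited supply of $A$ is fed through the boundary. Feeding as early as possible need not maximize the yield, even in a convex vessel. We prove that, if $B$ is initially uniform, it always gives more than 31% of the optimal yield, for every bounded Lipschitz vessel and all diffusion and reaction constants. For equal diffusion constants, the guaranteed fraction in the fast-reaction limit is $1-1/e$, and this is sharp in every dimension $n\ge2$. For equal diffusion constants and uniform data, the earliest feed is exactly optimal among spatially uniform feeds in balls, cylinders and boxes.

*2020 Mathematics Subject Classification.* 35K57, 49J20, 47D07.

*Key words and phrases.* Boundary control, reaction-diffusion system, global optimality, maximal inequality.

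## 1. Introduction

A vessel contains a substance $B$. A second substance $A$ enters through the wall, and the two react irreversibly to form $C$. Under the law of mass action, their concentrations satisfy

$$
\begin{aligned}
&u_t-d_1\Delta u=-kuv,\quad v_t-d_2\Delta v=-kuv,\quad w_t-d_3\Delta w=kuv &&\text{in }Q,\\
&d_1\partial_nu=c,\quad \partial_nv=\partial_nw=0 &&\text{on }\Sigma,\\
&u(0)=u_0,\quad v(0)=v_0,\quad w(0)=w_0 &&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, and $d_1,d_2,d_3,k$ are positive constants. Units are chosen so that the three rate constants agree and $v_0\le1$.

The feed rate $c$ is limited by $c_b$, and the amount of $A$ available up to time $t$ is limited by a supply curve $m$. We want to maximize the yield

$$
Y(c)=\int_\Omega(w(T)-w_0)\,dx=\int_Q kuv\,dx\,dt \tag{2}
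$$

over

$$
C_{ad}=\Big\{c\in L^\infty(\Sigma):\ 0\le c\le c_b,\ \ \int_0^tc(x,s)\,ds\le m(x,t)\text{ on }\Sigma\Big\}. \tag{3}
$$

The obvious candidate is the *earliest feed* $c^*$, which never holds anything back. For constant $c_b$ and $m$, it equals $c_b$ until the supply is used up and vanishes afterwards. We ask whether it can pay to wait, and by how much.

System (1) is the motivating model of Yang, Sun and Zhang [18]. Its boundary control was studied earlier by Griesse and Volkwein [7, 8], with an integral constraint on the control, and by Barthel, John and Tröltzsch [3]. These works treat tracking costs and obtain existence, sensitivity results, and first- and second-order conditions. Since the problems are nonconvex, the conditions are local. For semilinear elliptic equations, Ahmad Ali, Deckelnick and Hinze [1] certify global optimality when the adjoint state is small.

Policies that use the largest feasible input have been studied for stirred reactors [17] and finite-dimensional monotone systems [15]. Mannattil and Mahadevan [12] recently proved such a policy optimal for a linear one-dimensional diffusion problem. For annihilating particle systems, there are comparison theorems with respect to the amount of $A$ [5] and its variability [2].

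Our question has a simple answer if $B$ is immobile. For $d_2=0$, a time integration familiar from fast-reaction problems (cf. [10]) shows that $U=\int_0^tu$ satisfies
$$U_t-d_1\Delta U+v_0(1-e^{-kU})=u_0,\qquad d_1\partial_nU=\int_0^tc .$$
Since $v=v_0e^{-kU}$, the comparison principle shows that waiting never pays. This reduction is unavailable for $d_2>0$, and we know of no earlier bound on the gain from waiting in that case.

In contrast with [3, 7, 8, 18], we compare an explicit control with the global optimum, and no smallness is assumed. For $v_0\equiv1$, we prove

$$
Y(c^*)\ge0.3178\,\sup_{C_{ad}}Y \tag{4}
$$

for all domains, horizons and coefficients. If also $d_1=d_2$, the constant improves to $1-1/e$ in the limit $k\to\infty$. For every $n\ge2$ and all $d_1,d_2>0$, no constant larger than $1-1/e$ is possible, even for controls $c=c(t)$. Thus the fast-reaction constant for $d_1=d_2$ is sharp. The best constant in (4) lies between $0.3178$ and $1-1/e$, and we do not determine it.

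Section 2 treats the state system and proves (4). Section 3 establishes the constant $1-1/e$. Section 4 solves the problem in symmetric vessels, exhibits a convex vessel in which waiting pays, and extends (4) to saturating kinetics.

## 2. The state system and a uniform bound for the gain from delay

The following assumptions are in force throughout.

$(H)_1$: $u_0,v_0,w_0\in C(\bar\Omega)$, $u_0\ge0$, and $\theta\le v_0\le1$ for a constant $\theta>0$.

$(H)_2$: $c_b$ and $m$ are bounded, measurable and nonnegative, and $m$ is continuous and nondecreasing in $t$.

A *control* is a nonnegative element of $L^\infty(\Sigma)$. Solutions are weak solutions in
$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):\ y_t\in L^2(0,T;H^1(\Omega)^*)\}.$$

We use two standard facts. First, let $d>0$, let $a\ge0$, $F$ and $g$ be bounded, and let $y(0)\in C(\bar\Omega)$. Then $y_t-d\Delta y+ay=F$, $d\partial_ny=g$ has a unique solution in $W(0,T)\cap C(\bar Q)$ [16, Theorem 5.5], and the comparison principle holds. Second, the Neumann heat semigroup $P_t=e^{t\Delta}$ satisfies $P_t1=1$ and has a positive symmetric kernel, continuous on $(0,\infty)\times\bar\Omega\times\bar\Omega$ [4]. Equations written without a boundary condition carry the homogeneous Neumann condition.

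**Definition 2.1.** A control $c$ is *earlier* than a control $\tilde c$, written $c\succeq\tilde c$, if
$$\int_0^tc(x,s)\,ds\ge\int_0^t\tilde c(x,s)\,ds\qquad\text{for a.e. }x\in\partial\Omega\text{ and all }t\in[0,T].$$
The *earliest feed* $c^*$ is defined, at each $x$, by
$$
\int_0^tc^*=\min\Big\{\int_0^tc_b,\ \ \min_{0\le s\le t}\Big(m(s)+\int_s^tc_b\Big)\Big\}. \tag{5}
$$

By $(H)_2$, the increment of the right side over an interval lies between $0$ and the integral of $c_b$ over that interval. Hence $c^*\in C_{ad}$, and $c^*\succeq c$ for all $c\in C_{ad}$.

The next result is known (cf. [3]). We include the argument because its iteration is needed in Section 4.

**Proposition 2.1.** For every control, (1) has a unique solution in $(W(0,T)\cap C(\bar Q))^3$. It satisfies $u\ge0$, $0<v\le1$, and
$$
v(t)\le P_{d_2s}\,v(t-s),\qquad 0\le s\le t\le T. \tag{6}
$$

*Proof.* Let $h$ solve $h_t=d_1\Delta h$, $d_1\partial_nh=c$, $h(0)=u_0$, and let $M=k(1+\max h)$. Define $(u,v)\mapsto(u^+,v^+)$ by
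$$
u^+_t-d_1\Delta u^++Mu^+=(M-kv)u,\qquad v^+_t-d_2\Delta v^++Mv^+=(M-ku)v, \tag{7}
$$
with the initial and boundary data of (1). This map preserves the set $\{0\le u\le h,\ 0\le v\le1\}\subset C(\bar Q)^2$. On that set it is a contraction in the norm $\sup e^{-\lambda t}|\cdot|$ for large $\lambda$. Its fixed point solves the first two equations and determines $w$. Gronwall's inequality gives uniqueness. Comparison gives $v\ge\theta e^{-Mt}$ and (6). $\square$

From now on, $(u,v)$ and $(\tilde u,\tilde v)$ denote the states for $c$ and $\tilde c$, with the same initial data.

**Lemma 2.1.** Let $c\succeq\tilde c$. Let $\varphi\ge0$ and $\tilde\varphi$ be bounded and continuous on $\bar\Omega\times[0,T)$, and suppose that
$$
\tilde\varphi(\cdot,t)\le\varphi(\cdot,t')\qquad\text{whenever }t'\le t. \tag{8}
$$
Then
$$\int_\Omega u_0\tilde\varphi(0)+\int_\Sigma\tilde c\tilde\varphi\le\int_\Omega u_0\varphi(0)+\int_\Sigma c\varphi .$$

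*Proof.* Put $\varphi_*(x,t)=\min_{t'\le t}\varphi(x,t')$, so that $\tilde\varphi\le\varphi_*\le\varphi$. For each $x$, the superlevel sets of the nonnegative function $\varphi_*(x,\cdot)$ are intervals starting at $0$. Integration over the levels gives $\int_\Sigma\tilde c\varphi_*\le\int_\Sigma c\varphi_*$. The initial terms are ordered because $u_0\ge0$. $\square$

**Theorem 2.1.** Let $\rho>1$ solve $\rho-\log\rho=1+1/\theta$. If $c\succeq\tilde c$, then
$$
Y(\tilde c)\le\rho\,Y(c). \tag{9}
$$
In particular, $Y(c^*)\ge\rho^{-1}\sup_{C_{ad}}Y$. For $v_0\equiv1$ one may take $\rho=3.146\ldots$, which gives (4).

*Proof.* We estimate the mixed quantity
$$I=\int_Qk\tilde u\tilde v\,v$$
from above and from below.

(i) *Two adjoint states.* Let $\varphi$ and $\tilde\varphi$ vanish at $t=T$ and solve
$$
-\varphi_t-d_1\Delta\varphi=kv(1-\varphi),\qquad
-\tilde\varphi_t-d_1\Delta\tilde\varphi=k\tilde v(v-\tilde\varphi). \tag{10}
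$$
By comparison, $0\le\varphi\le1$. Testing the equation for $u$ with $\varphi$, and that for $\tilde u$ with $\tilde\varphi$, gives
$$
Y(c)=\int_\Omega u_0\varphi(0)+\int_\Sigma c\varphi,\qquad
I=\int_\Omega u_0\tilde\varphi(0)+\int_\Sigma\tilde c\tilde\varphi. \tag{11}
$$

(ii) *Comparison at different times.* We show that (8) holds. The idea is that a molecule of $A$ released $r$ time units earlier can continue backwards along the path of its partner $B$, and so meet it $s$ time units earlier, where
$$
s=\frac{d_1r}{d_1+d_2},\qquad\text{that is,}\qquad d_1(r-s)=d_2s. \tag{12}
$$

Fix $r\in[0,T]$, define $s$ by (12), and put $\psi(t)=P_{d_2s}\varphi(t-s)$ for $s\le t\le T$. Since $P_{d_2s}$ commutes with the Neumann Laplacian,
$$-\psi_t-d_1\Delta\psi=kP_{d_2s}\big[v(1-\varphi)\big](t-s).$$
The function $v(1-\varphi)$ is nonnegative and at least $v-\varphi$. Using (6) and then $0\le\tilde v\le1$, we obtain
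$$
-\psi_t-d_1\Delta\psi\ \ge\ k(v-\psi)_+\ \ge\ k\tilde v(v-\psi), \tag{13}
$$
with all functions evaluated at time $t$. Thus $\psi$ is a supersolution of the second equation in (10), and $\psi(T)\ge0$. Hence $\tilde\varphi\le\psi$ on $[s,T]$.

The first equation in (10) has a nonnegative right side. For $t\ge r$, Duhamel's formula and (12) therefore give
$$\varphi(t-r)\ge P_{d_1(r-s)}\varphi(t-s)=\psi(t)\ge\tilde\varphi(t).$$
This is (8). By Lemma 2.1 and (11),
$$
I\le Y(c). \tag{14}
$$

(iii) *A lower bound for $I$.* Put $\bar v(t)=P_{d_2t}v_0\ge\theta$, $y=\bar v-v$ and $\tilde y=\bar v-\tilde v$. Then $0\le y\le\bar v$ and
$$y_t-d_2\Delta y=kuv,\qquad y(0)=0,\qquad\int_\Omega y(T)=Y(c),$$
and likewise for $\tilde y$.

For $0<\lambda<1$, let $z=\tilde y-y/\lambda$. Test its equation with $\min\{z_+/\varepsilon,1\}$, discard the nonnegative gradient term, and let $\varepsilon\to0$. This gives Kato's inequality
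$$\int_\Omega z(T)_+\le\int_{\{z>0\}}k(\tilde u\tilde v-uv/\lambda).$$
Where $z>0$, we have $y<\lambda\tilde y\le\lambda\bar v$. Therefore
$$\big(Y(\tilde c)-Y(c)/\lambda\big)_+\le\int_Qk\tilde u\tilde v\,\mathbf 1_{\{y<\lambda\bar v\}}.$$
At each point of $Q$, the set of $\lambda\in(0,1)$ with $y<\lambda\bar v$ has length $v/\bar v\le v/\theta$. Integrating in $\lambda$ and using (14), we get
$$
\int_0^1\big(Y(\tilde c)-Y(c)/\lambda\big)_+\,d\lambda\le\frac I\theta\le\frac{Y(c)}\theta. \tag{15}
$$

If $Y(c)=0$, then (15) gives $Y(\tilde c)=0$. Otherwise let $R=Y(\tilde c)/Y(c)$. For $R>1$, (15) reads $R-1-\log R\le1/\theta$, so $R\le\rho$. $\square$

## 3. The sharp constant for fast reactions

In this section $v_0\equiv1$. Define
$$
Z(c)=\int_\Omega\min\{1,\,1+u(T)-v(T)\}=Y(c)+\int_\Omega\min\{u(T),v(T)\}. \tag{16}
$$
Thus $Y\le Z$. If $d_1=d_2$, then $1+u-v$ is the solution $h$ of the linear heat equation from Proposition 2.1. In that case $Z(c)=\int_\Omega\min\{1,h(T)\}$ does not depend on $k$. The next lemma is an elementary form of the classical fast-reaction limit (cf. [6]).

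**Lemma 3.1.** If $d_1=d_2$, then $Y(c)\to Z(c)$ as $k\to\infty$, for each fixed domain and control.

*Proof.* We have $\int_Q\min\{u,v\}^2\le\int_Quv\le|\Omega|/k$. Given $0<\delta<T$, there is thus a time $t\in[T-\delta,T]$ at which $\int_\Omega\min\{u,v\}\le|\Omega|(k\delta)^{-1/2}$. Hence
$$Y(c)\ge\int_\Omega(1-v(t))\ge\int_\Omega\min\{1,h(t)\}-|\Omega|(k\delta)^{-1/2}.$$
Take $\delta=k^{-1/2}$ and use the continuity of $h$. $\square$

The following estimate combines Rota's martingale representation [14] with Doob's maximal inequality.

**Lemma 3.2.** For measurable $E\subset\Omega$, the function $g=\sup_{r\ge0}P_r\mathbf 1_E$ satisfies
$$\int_\Omega(g-1/e)_+\le|E|.$$

*Proof.* Let $X_0,\dots,X_L$ be a Markov chain with transition operator $P_{\delta/2}$ and with $X_0$ uniform on $\Omega$. It is stationary and reversible. Therefore
$$\xi_j:=(P_{j\delta/2}\mathbf 1_E)(X_j)=\mathbb E[\mathbf 1_E(X_0)\mid X_j,\dots,X_L]$$
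is a reversed martingale with values in $[0,1]$. By Doob's inequality, $\xi^*=\max_j\xi_j$ satisfies $\mathbb P(\xi^*>\lambda)\le|E|/(\lambda|\Omega|)$.

Moreover, $(P_{j\delta}\mathbf 1_E)(X_0)=\mathbb E[\xi_j\mid X_0]\le\mathbb E[\xi^*\mid X_0]$. By Jensen's inequality,
$$\int_\Omega\Big(\max_{0\le j\le L}P_{j\delta}\mathbf 1_E-\frac1e\Big)_+\le|\Omega|\,\mathbb E\Big(\xi^*-\frac1e\Big)_+\le|E|\int_{1/e}^1\frac{d\lambda}\lambda=|E|.$$
Let $L\to\infty$, and then let $\delta\to0$ along powers of $1/2$. The claim follows by monotone convergence and the continuity of $P_r\mathbf 1_E$ in $r>0$. $\square$

**Theorem 3.1.** Assume that $v_0\equiv1$ and $d_1=d_2=d$. If $c\succeq\tilde c$, then
$$
Z(c)\ge(1-1/e)\,Z(\tilde c). \tag{17}
$$
Consequently,
$$\lim_{k\to\infty}Y(c^*)\ge(1-1/e)\,\sup_{k>0}\,\sup_{C_{ad}}Y .$$

*Proof.* Let $E=\{h(T)>1\}$, and let $g$ be as in Lemma 3.2. Since $0\le g\le1$ and $1-1/e=(g-1/e)+(1-g)$, we have
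$$
(1-1/e)\min\{1,\tilde h(T)\}\le(g-1/e)_++(1-g)\,\tilde h(T). \tag{18}
$$
Put $\varphi(t)=P_{d(T-t)}\mathbf 1_{\Omega\setminus E}$ and $\tilde\varphi(t)=P_{d(T-t)}(1-g)$. These functions satisfy (8), because $1-g\le P_r\mathbf 1_{\Omega\setminus E}$ for every $r\ge0$. By duality and Lemma 2.1,
$$\int_\Omega(1-g)\tilde h(T)=\int_\Omega u_0\tilde\varphi(0)+\int_\Sigma\tilde c\tilde\varphi\le\int_\Omega u_0\varphi(0)+\int_\Sigma c\varphi=\int_{\Omega\setminus E}h(T).$$
Integrating (18) and applying Lemma 3.2 gives
$$(1-1/e)Z(\tilde c)\le|E|+\int_{\Omega\setminus E}h(T)=Z(c).$$
The last assertion follows from Lemma 3.1 and $Y\le Z$. $\square$

To prove sharpness, we use vessels made of chambers and thin tubes. A *network* is a finite connected subgraph of $\mathbb Z^2$ with positive volumes $V_i$, feed weights $\sigma_i$ and edge conductances $\kappa_{ij}$. For a control $c=c(t)$, its state equations are
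$$
\begin{aligned}
V_iu_i'&=d_1\sum_{j\sim i}\kappa_{ij}(u_j-u_i)-kV_iu_iv_i+\sigma_ic, & u_i(0)&=0,\\
V_iv_i'&=d_2\sum_{j\sim i}\kappa_{ij}(v_j-v_i)-kV_iu_iv_i, & v_i(0)&=1.
\end{aligned}\tag{19}
$$
For a network we put
$$Y=\sum_iV_i(1-v_i(T)),\qquad Z=\sum_iV_i\min\{1,1+u_i(T)-v_i(T)\}.$$
The reduction of such vessels to ordinary differential equations goes back to [9, 13]. We need a version with boundary flux.

**Lemma 3.3.** Let $n\ge2$. Suppose that $Z(c)<a\,Y(\tilde c)$ in a network, where $a>0$. Then the same inequality holds for (1) in some bounded Lipschitz domain of $\mathbb R^n$, with $u_0=0$, $v_0=1$ and the same $d_1,d_2,k,T$, after both controls are multiplied by a common positive constant.

*Proof.* (i) *The domain.* Regard $\mathbb Z^2$ as a subset of $\mathbb R^n$. At each vertex, center a cube $D_i$ of volume $\alpha V_i$, with $\alpha$ so small that all sides are shorter than $1/2$. For each edge, join the centers of the two facing sides by a straight tube. If $\ell_{ij}$ is its length, let its cross-section be an $(n-1)$-cube of measure $\varepsilon\alpha\kappa_{ij}\ell_{ij}$. Call the resulting domain $\Omega_\varepsilon$.

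Let $\chi_i$ equal $1$ on $D_i$, vanish on the other chambers, and be affine along the tubes. As $\varepsilon\to0$, the integral $\int_{\partial\Omega_\varepsilon}\chi_i$ tends to $|\partial D_i|$ if $n\ge3$, and to $|\partial D_i|+\sum_{j\sim i}\ell_{ij}$ if $n=2$.

Now replace a patch of each $\partial D_i$, away from the tubes, by the graph of a Lipschitz function with mean zero and small amplitude. This preserves the volume and can raise the area by any prescribed amount. We choose these patches, independently of $\varepsilon$, so that the limits above equal $\gamma\sigma_i$ for one large constant $\gamma$.

On $\Omega_\varepsilon$, consider (1) with diffusion constants $d_i/\varepsilon$ and control $(\alpha/\gamma)c$.

(ii) *Estimates.* For $f\in H^1(\Omega_\varepsilon)$, let $f_i$ be its mean over $D_i$ and let $\mathcal E(f)=\varepsilon^{-1/2}\|\nabla f\|_{L^2}$. Choose $p>2$ such that the trace maps $H^1(D_i)$ into $L^p(\partial D_i)$. For a tube mouth $\Gamma\subset\partial D_i$, the Poincaré and Hölder inequalities give
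$$
\|f-f_i\|_{L^2(D_i)}\le C\varepsilon^{1/2}\mathcal E(f),\qquad
\frac1{|\Gamma|}\int_\Gamma|f-f_i|\le C\varepsilon^{1/2-1/p}\mathcal E(f). \tag{20}
$$
On a tube, $\int|\nabla f|\le C\varepsilon\mathcal E(f)$. Integration from the mouth then gives $\int|f|\le C\varepsilon(|f_i|+\mathcal E(f))$ there.

The cross-sections have side of order $\varepsilon^{1/(n-1)}\ge\varepsilon$. Their scaled trace inequality therefore bounds the integral of $|f|$ over the tube wall by $C\int(\varepsilon^{-1}|f|+|\nabla f|)$, taken over the tube. Thus
$$\int_{\partial\Omega_\varepsilon}|f|\le C\big(\|f\|_{L^2}+\mathcal E(f)\big).$$
Testing the equations with $u$ and $v$ now shows that $\sup_t\|u(t)\|_{L^2}$ and $\int_0^T(\mathcal E(u)^2+\mathcal E(v)^2)\,dt$ are bounded independently of $\varepsilon$.

(iii) *Convergence.* Test the equations with $\chi_i$ and integrate in time. The contribution of a tube to $\varepsilon^{-1}\int\nabla u\cdot\nabla\chi_i$ is $\alpha\kappa_{ij}$ times the difference of the means of $u$ over its two mouths. By (20), these can be replaced by $u_i$ and $u_j$, with an error tending to zero in $L^2(0,T)$. The same holds for $v$, and for replacing $\int_{D_i}uv$ by $\alpha V_iu_iv_i$. The remaining volume integrals over the tubes are $O(\varepsilon^{1/2})$.

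The chamber means are bounded and thus satisfy the integrated form of (19) up to a uniform error $o(1)$. By Gronwall's inequality, they converge uniformly to its solution. Hence $Y$ converges to $\alpha$ times its network value. By Jensen's inequality on each chamber, $\limsup Z$ is at most $\alpha$ times its network value. The strict inequality therefore holds for small $\varepsilon$.

Finally, the change of variables $x\mapsto\sqrt\varepsilon\,x$ restores the diffusion constants $d_i$. It multiplies both controls by $\sqrt\varepsilon$, and both $Y$ and $Z$ by $\varepsilon^{n/2}$. $\square$

**Theorem 3.2.** Let $n\ge2$, let $d_1,d_2,T,\eta>0$, and take $u_0=0$, $v_0=1$. For every sufficiently large $k$, there are a bounded Lipschitz domain in $\mathbb R^n$ and controls $c\succeq\tilde c$, depending only on $t$ and having equal integrals, such that
$$
Y(c)\le Z(c)<(1-1/e+\eta)\,Y(\tilde c). \tag{21}
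$$
For a suitable constant $c_b$ and supply curve $m(t)$, one has $c=c^*$ and $\tilde c\in C_{ad}$. In particular, the constant in (17) cannot be improved.

*Proof.* Step (i) imitates the triangular example of Karp, Vazirani and Vazirani [11] for online matching. Steps (ii) and (iii) produce the required doses from a single control.

(i) *A chain with separate doses.* Take vertices $1,\dots,N$ of unit volume, and set
$$\kappa_{j,j+1}=\Lambda^{2j},\qquad t_j=T(1-\Lambda^{1-2j})\quad(1\le j\le N+1),\qquad k\ge\Lambda^{2N+2}.$$
In place of a control, give each vertex one instantaneous unit dose of $A$. In the *early* schedule, vertex $j$ receives it at time $t_j$. In the *late* schedule, all vertices receive it at time $t_{N+1}$. We let $\Lambda\to\infty$ with $N$ fixed. All errors below are uniform in $k$.

We use two observations. First, since $0\le u_i\le N$ and $0\le v_i\le1$, the total exchange after time $t_j$ across an edge $(i,i+1)$ with $i<j$ is $O(1/\Lambda)$. Second, the $\ell^1$ distance between two nonnegative solutions on a subchain grows by at most the total difference of their external inputs. Indeed, diffusion does not increase this distance, and
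$$(uv-\hat u\hat v)\big(\operatorname{sgn}(u-\hat u)+\operatorname{sgn}(v-\hat v)\big)\ge0 .$$

In the late schedule, each vertex is thus within $o(1)$ of the isolated solution $u=v=1/(1+k(t-t_{N+1}))$. Since $k(T-t_{N+1})\ge T\Lambda$, we get $Y=N+o(1)$.

In the early schedule, the energy inequality gives
$$\int_{t_j}^{t_{j+1}}\sum_i\Lambda^{2i}\big(|u_{i+1}-u_i|^2+|v_{i+1}-v_i|^2\big)\,dt\le C .$$
At some time in this interval, the state is therefore within $O(\Lambda^{-1/2})$ of a constant state on $\{j,\dots,N\}$. By the two observations, it stays within $o(1)$ of a spatially constant solution there until time $t_{j+1}$.

The reaction conserves $u_i-v_i$. Hence the $j$th dose raises $1+u_i-v_i$ by $1/(N-j+1)+o(1)$ for each $i\ge j$. After $t_{j+1}$, vertex $j$ is isolated up to $o(1)$. By induction,
$$1+u_j(T)-v_j(T)=z_j+o(1),\qquad z_j=\sum_{i=1}^j\frac1{N-i+1}.$$
As $N\to\infty$,
$$\frac1N\sum_{j=1}^N\min\{1,z_j\}\to\int_0^1\min\{1,-\log(1-s)\}\,ds=1-\frac1e .$$
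We can therefore fix $N$, and then $\Lambda>2N$, so that (21) holds for the two schedules for every $k\ge\Lambda^{2N+2}$. Fix such a $k$.

(ii) *One control with delays.* Put $s_j=jT/(2N)$, so that $s_j<t_1$. For $0<\beta<1$ and a large integer $L$, define
$$
c=\sum_{i=1}^N\beta^iL\,\mathbf 1_{[t_i-s_i,\ t_i-s_i+1/L]},\qquad
\tilde c=\sum_{i=1}^N\beta^iL\,\mathbf 1_{[t_{N+1}-s_i,\ t_{N+1}-s_i+1/L]}. \tag{22}
$$
Then $c\succeq\tilde c$, and their integrals agree. Let $F_j$ be the distribution function of a sum of $L$ independent exponential variables, each of mean $s_j/L$. Suppose that the cumulative input to vertex $j$ is
$$
S_j(t)=\beta^{-j}\int_0^tc(s)F_j(t-s)\,ds, \tag{23}
$$
and similarly for $\tilde c$.

As $L\to\infty$, the $i$th pulse of $c$ becomes a dose $\beta^{i-j}$ at vertex $j$ at time $t_i+s_j-s_i$. There are three cases.

- If $i<j$, this time is at least $t_1+T/(2N)>T$, so the dose does not arrive.
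- If $i=j$, it is the unit dose of the early schedule.
- If $i>j$, the dose arrives before $T$ and is at most $\beta$.

The same holds for $\tilde c$ and the late schedule.

By Gronwall's inequality, the terminal state of the chain is continuous when the $S_j$ converge boundedly almost everywhere and at $t=T$. Hence (21) persists if we choose first $\beta$ small and then $L$ large.

(iii) *Realization of the delays.* Attach to vertex $j$ a path $(j,1),\dots,(j,L)$, and write $(j,L+1)=j$. The resulting comb is a subgraph of $\mathbb Z^2$. For small $\nu>0$, give $(j,l)$ the volume $\nu^{L+1-l}$, and give the edge from $(j,l)$ to $(j,l+1)$ the conductance $\nu^{L+1-l}L/(d_1s_j)$. Set $\sigma_{(j,1)}=\beta^{-j}$, and let all other feed weights equal $\nu$.

In terms of the masses $V_iu_i$, the substance $A$ moves along the path toward $j$ at rate $L/s_j$, and backwards at rate $\nu L/s_j$. These masses are bounded by the total feed. The path initially contains $O(\nu)$ of $B$ and exchanges $O(\nu)$ of $B$ with vertex $j$. Hence only $O(\nu)$ of $A$ reacts in it.

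By Gronwall's inequality, the net cumulative input of $A$ to vertex $j$ converges uniformly to (23) as $\nu\to0$, and the state of the chain converges to that of step (ii). The paths contribute $O(\nu)$ to $Y$ and $Z$. Thus (21) holds in a network, and Lemma 3.3 transfers it to a domain.

Finally, take $c_b=\max\{\|c\|_\infty,\|\tilde c\|_\infty\}$ and $m(t)=\int_0^tc$. Then $c=c^*$ and $\tilde c\in C_{ad}$. The sharpness of (17) follows from $Y(\tilde c)\le Z(\tilde c)$. $\square$

## 4. Applications

Theorem 3.2 uses a complicated vessel and a supply that arrives in several deliveries. We now turn to simple vessels, and then to other kinetics. Surface measure on $\partial\Omega$ is denoted by $\sigma$.

**Example 1.** Let $\Omega=B_1\times\dots\times B_l$ be a product of Euclidean balls centered at the origin, with intervals allowed. In $\mathbb R^3$, this covers balls, circular cylinders and boxes.

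**Theorem 4.1.** In such a domain, let $d_1=d_2=d$, let $u_0$ be constant, and let $v_0\equiv1$. Let $G\in C^1[0,1]$ be convex, with $G'>0$ on $(0,1]$. If $c\succeq\tilde c$ depend only on $t$, then for every $k>0$,
$$
\int_\Omega G(v(T))\le\int_\Omega G(\tilde v(T)), \tag{24}
$$
with equality only if $c=\tilde c$ almost everywhere. In particular, if $c_b$ and $m$ depend only on $t$, then among admissible controls $c(t)$, the earliest feed is the unique global maximizer of $Y$ and the unique global minimizer of $\|v(T)\|_{L^2(\Omega)}$.

*Proof.* (i) *Monotonicity of the states.* Let $K$ be the cone of continuous functions of $|x_1|,\dots,|x_l|$, where $x_j\in\bar B_j$, that are nonincreasing in each of these variables. On a ball, the heat semigroup preserves radial monotonicity, by the maximum principle for the radial derivative. Since $P_t$ is the product of these positive semigroups, $P_tK\subset K$.

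The measure $\sigma$ is a weak limit of functions in $-K$, so $P_t\sigma\in-K$. Products of nonnegative functions in $K$ lie in $K$, and the same holds for $-K$. By Duhamel's formula, iteration (7) preserves the property $-u(t),v(t)\in K$. Thus $-u$, $-\tilde u$, $v$ and $\tilde v$ lie in $K$ at all times.

(ii) *Monotonicity of the adjoint states.* The function
$$q_T=\int_0^1G'\big((1-\lambda)v(T)+\lambda\tilde v(T)\big)\,d\lambda$$
is positive and lies in $K$. Consider
$$
-p_t-d\Delta p=kv(q-p),\qquad -q_t-d\Delta q=k\tilde u(p-q),\qquad p(T)=0,\quad q(T)=q_T. \tag{25}
$$
Solve it by an iteration like (7), with $M\ge k\max(v+\tilde u)$ and right sides
$$F_1=(M-kv)p+kvq,\qquad F_2=k\tilde up+(M-k\tilde u)q .$$
Both are nondecreasing in $p$ and $q$. When $q\ge p$, the first is nondecreasing in $v$, the second is nonincreasing in $\tilde u$, and $F_2\ge F_1$. The iteration therefore preserves the conditions $p(t),q(t)\in K$ and $q\ge p$, so the solution satisfies them. In fact $q-p>0$, since it solves a scalar homogeneous linear equation with positive terminal value.

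(iii) *The switching function.* For $f\in K$, integration over all variables except $x_j$ gives a radial nonincreasing function on $B_j$. Its boundary value is its minimum, which the heat flow cannot decrease. Summing over the faces of $\Omega$, we obtain
$$\int_{\partial\Omega}P_rf\ge\int_{\partial\Omega}f .$$
By (25), $p(t')>P_{d(t-t')}p(t)$ for $t'<t$. Hence $\Pi(t)=\int_{\partial\Omega}p(t)$ is continuous and strictly decreasing, with $\Pi(T)=0$.

Test the equations for $u-\tilde u$ and $\tilde v-v$ with $p$ and $q$, respectively. Since $uv-\tilde u\tilde v=v(u-\tilde u)-\tilde u(\tilde v-v)$, the reaction terms cancel, and
$$\int_\Omega\big(G(\tilde v(T))-G(v(T))\big)=\int_0^T(c-\tilde c)\,\Pi\,dt=\int_0^T\Big(\int_0^t(c-\tilde c)\Big)\,d(-\Pi)(t).$$
The inner integral is continuous and nonnegative. This proves (24) and the equality statement. The last assertions are the cases $G(v)=v$ and $G(v)=v^2$. $\square$

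**Example 2.** Cutting a box in half can destroy this conclusion. Let
$$\Omega=\{x\in\mathbb R^3:\ 0<x_2<x_1<\pi,\ 0<x_3<1\},\qquad d_1=d_2=1,\quad u_0=0,\quad v_0=1 .$$

**Theorem 4.2.** For these data, there are positive constants $T$, $c_b$, $m$ and an admissible control $\tilde c(t)$ such that $Y(\tilde c)>Y(c^*)$ for all sufficiently large $k$.

*Proof.* The Neumann eigenfunctions are those of the box $(0,\pi)^2\times(0,1)$ that are symmetric in $x_1,x_2$. The first three eigenvalues are $0,1,2$. They are simple, with eigenfunctions
$$1,\qquad\cos x_1+\cos x_2,\qquad\phi=\cos x_1\cos x_2 .$$
The boundary integrals of the last two are $0$ and $\pi/\sqrt2$. The minimum $-1$ of $\phi$ is attained only on the edge $x_1=\pi$, $x_2=0$.

Let $H=\delta^{-1}\int_0^\delta P_s\sigma\,ds$. This function is continuous on $\bar\Omega$ and has mean $\bar H=|\partial\Omega|/|\Omega|$. By reflection, the Neumann kernel dominates the Gaussian kernel. Hence $H\to\infty$ uniformly on the edge as $\delta\to0$. Fix $\delta$, and then $\mu\in(0,1)$, so that $H>\bar H$ on $D=\{\phi<-\mu\}$.

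As $T\to\infty$, the eigenfunction expansion gives, uniformly in $\Omega$,
$$P_{T-\delta}H=\bar H+a_T(\phi+o(1)),\qquad 0<a_T\to0 .$$
Choose $m=(\bar H-\mu a_T)^{-1}$ and $c_b=m/\delta$. Then $c^*=c_b\mathbf 1_{[0,\delta]}$, and the corresponding heat solution has $h^*(T)=mP_{T-\delta}H$. Thus $h^*(T)-1$ has the sign of $\phi+\mu+o(1)$.

The admissible control $\hat c=c_b\mathbf 1_{[T-\delta,T]}$ gives $\hat h(T)=mH$. Put $\zeta=\hat h(T)-h^*(T)$. The right derivative of $Z(c^*+\varepsilon(\hat c-c^*))$ at $\varepsilon=0$ is
$$\int_{\{h^*(T)<1\}}\zeta+\int_{\{h^*(T)=1\}}\min\{\zeta,0\}.$$
Since $\{\phi=-\mu\}$ is a null set, this tends to $\bar H^{-1}\int_D(H-\bar H)>0$ as $T\to\infty$. For large $T$ and small $\varepsilon$, the control $\tilde c=c^*+\varepsilon(\hat c-c^*)$ therefore satisfies $Z(\tilde c)>Z(c^*)$. Lemma 3.1 completes the proof. $\square$

In this vessel, the last unreacted $B$ lies along an edge of the wall, where a small late dose reaches it more efficiently than an early one.

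**Example 3.** In the spirit of the general nonlinearities of [18], replace $kuv$ in (1) and (2) by $uf(v)$, where $f$ is Lipschitz and
$$
f(0)=0,\qquad kv\le f(v)\le k\quad\text{on }[0,1]. \tag{26}
$$
With $k=f(1)$, this includes every Lipschitz, concave, increasing rate law that vanishes at zero, such as the Michaelis–Menten law.

**Theorem 4.3.** Under $(H)_1$, $(H)_2$ and (26), Theorem 2.1 holds with the same constant $\rho$, for all $d_1,d_2>0$.

*Proof.* Proposition 2.1 holds with right sides $Mu-uf(v)$ and $Mv-uf(v)$ in (7) and a larger $M$. In (10), use the right sides $f(v)(1-\varphi)$ and $f(\tilde v)(v-\tilde\varphi)$. Then (11) holds with $I=\int_Q\tilde uf(\tilde v)v$. By (26), inequality (13) becomes
$$-\psi_t-d_1\Delta\psi\ge k(v-\psi)_+\ge f(\tilde v)(v-\psi),$$
which gives (14). Step (iii) uses only that the two reaction rates are nonnegative, so it is unchanged. $\square$
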